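# Transformers Diagonalize Every Matrix in Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can assemble numerical algorithms from matrix products. A matrix inversion costs a logarithmic number of layers, so algorithms that invert repeatedly lead to deep networks. We show that dependent inversions can share this cost. A program of depth $D$ built from sums, products and inverses, with conditioning $K$, can be evaluated to accuracy $\delta$ by a looped transformer with $O(D+\log(K/\delta))$ layers. We combine this with a chaotic variant of Newton's sign iteration. The result is a randomized transformer that diagonalizes an arbitrary complex $n\times n$ matrix to backward error $\varepsilon$, with $O(\log(n/\varepsilon))$ layers and input size $O(n^2\log n\log(n/\varepsilon))$. No symmetry or spectral gap is assumed. The underlying algorithm needs $O(\log(n/\varepsilon))$ bits of precision, nearly matrix multiplication work, and parallel arithmetic time $O(\log n\log(n/\varepsilon))$.

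**Key words.** Transformers, nonsymmetric eigenvalue problem, Schur complement, parallel algorithms

**MSC codes.** 65F15, 65Y05, 68T07

## 1. Introduction

A transformer [19] acts on a real matrix $P$ whose columns are called tokens. A layer with $h$ heads is the map

$$
\begin{aligned}
\mathrm{Attn}(P)&=P+\sum_{k=1}^{h}W_V^{(k)}P\,\mathrm{softmax}\big(P^\top W_K^{(k)\top}W_Q^{(k)}P\big),\\
\mathrm{FFN}(P)&=W_2\,\mathrm{ReLU}(W_1P+b_1\mathbf 1^\top)+b_2\mathbf 1^\top,\\
\mathrm{TF}(P)&=\mathrm{Attn}(P)+\mathrm{FFN}(\mathrm{Attn}(P)),
\end{aligned}
$$

where softmax normalizes each column. The number of rows of $P$ is the embedding dimension, and the number of its entries is the input size. We ask how many layers the main problems of dense linear algebra require when the input size stays close to the size of the matrix.

### 1.1. Numerical Linear Algebra Operations

Charton [6] trained transformers on small linear algebra problems, including eigendecomposition. Giannou et al. [9] programmed looped transformers to multiply matrices and to run Newton inversion and power iteration. Wu, Zhang and Cao [20] study how the power method is learned. Ma, Gao and Ng [12] introduced NLAFormer, which stores one matrix column per token. It transposes and multiplies in one or two layers at input size $O(n^2)$, and it assembles these operations into the conjugate gradient method.

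Assembling operations one after another becomes expensive for the eigenvalue problem. Put $N=n/\varepsilon$, and let $T_{\rm MM}(n)$ be the cost of a stable matrix product. Banks, Garza-Vargas, Kulkarni and Srivastava [3] diagonalize any matrix by spectral bisection, using $O(T_{\rm MM}(n)\log^2N)$ operations on $O(\log^4N\log n)$ bits. Their algorithm nests a sign iteration, a binary search and a recursion, which gives chains of $O(\log n\log^2N)$ dependent inversions. An inversion with condition number $N^{O(1)}$ takes a further $O(\log N)$ products by Newton–Schulz iteration [15].

The precision has since been reduced to $O(\log N)$ bits. Shah [18] did this for Hermitian matrices in nearly matrix multiplication time. Colbrook [7] did it for general matrices in cubic time up to logarithmic factors, as asked in [1, Problem 3.3]. Both use recursive spectral splitting. Ben-Or and Eldar [4] reach parallel time $O(\log^2n)$, for Hermitian matrices and with about $n$ times the work of a matrix product.

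### 1.2. Our Contributions

Theorem 2.1 shows that the depth of a matrix program and the cost of inversion can be added instead of multiplied. Theorem 3.1, the main result, shows that a general matrix can be diagonalized in the same order of layers that Newton–Schulz iteration uses for one inverse. Corollary 3.4 gives the corresponding parallel eigensolver. To our knowledge, it is the first for general matrices to combine nearly matrix multiplication work with parallel time $O(\log^2 n)$ at inverse polynomial accuracy.

| Task | Layers, one inversion at a time | Layers here | Input size here |
|---|---|---|---|
| Matrix sign function | $O(\log^2(K/\delta))$ | $O(\log(K/\delta))$ | $O(n^2\log(K/\delta))$ |
| Diagonalization | $O(\log n\log^3N)$ | $O(\log N)$ | $O(n^2\log n\log N)$ |

*Table 1. The second column charges one Newton–Schulz loop to each dependent inversion in the algorithms of [17, 3].*

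Several ingredients have precedents.

- The simulation of products by attention is that of [9, 12].
- A rational formula is a corner of one large inverse [10]. For a program of depth $D$ that matrix can have order $2^Dn$, and we never form it.
- Homotopies for Newton inversion appear in [14], and pipelined Newton iterations for recursive factorizations in [16].
- Monotonicity of Schur complements is classical [2]. It is used for chains of approximate eliminations in [11].
- Random splitting follows Cantor and Zassenhaus [5]. Ben-Or and Eldar [4] scramble Hermitian spectra by taking high powers of a unitary matrix. We scramble complex spectra with a classical Lattès map [13].

The central new step is a relaxation in which all inversions advance together (Lemma 2.3).

Section 2 treats rational programs, Section 3 treats diagonalization, and Section 4 lists what remains open. As in the theoretical sections of [12], "learning" refers to the existence of weights.

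### 1.3. Notations

Norms are Euclidean or spectral. We write $X^*$ for the conjugate transpose, $\preceq$ for the positive semidefinite order, and $\kappa(V)=\|V\|\|V^{-1}\|$. A Hermitian matrix is identified with its quadratic form. The constants $c,C>0$ and all implied constants are absolute, and they may change from line to line.

## 2. Learning Rational Matrix Operations

A *rational program* is a directed acyclic graph, with repeated edges allowed and one output node. Each node $g$ carries a matrix $X_g\in\mathbb C^{n\times n}$. The sources carry inputs or constants, and every other node is a sum, a product or an inverse. The depth is the length of the longest path.

Each edge $e$ has factors $(L_e,R_e)$, read off from the differential $dX_g=\sum_{e:a\to g}L_e\,dX_a\,R_e$:

| Node | Edge from $a$ | Edge from $b$ |
|---|---|---|
| $X_g=X_a+X_b$ | $(I,I)$ | $(I,I)$ |
| $X_g=X_aX_b$ | $(I,X_b)$ | $(X_a,I)$ |
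| $X_g=X_a^{-1}$ | $(-X_g,X_g)$ | none |

For a path $\pi=(e_1,\dots,e_k)$ from a source to the output, the *path factors* are
$$L_\pi=L_{e_k}\cdots L_{e_1},\qquad R_\pi=R_{e_1}\cdots R_{e_k}.$$
An input is *$K$-conditioned* if all inverses exist and all sources and path factors have norm at most $K$.

A *product program* has registers holding real $n\times n$ matrices, and it runs in rounds. In one round any set of registers is overwritten simultaneously, each by an expression
$$X_aX_b^\top X_c,\qquad sX_a+tX_b+E,\qquad\text{or}\qquad \mathrm{ReLU}(X_a),$$
with fixed scalars $s,t$ and a fixed matrix $E$. A register equal to $I$ provides ordinary products and transposes. A complex matrix with $O(1)$ blocks of order $n$ occupies $O(1)$ registers.

In a *$u$-execution*, an adversary adds a matrix of norm at most $u\le1$ to each input and to each result. We use the following elementary fact repeatedly. If the data and constants are bounded by $\Theta\ge2$, then $O(1)$ rounds of a $u$-execution commit an error of at most $(n\Theta)^{O(1)}u$.

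**Theorem 2.1.** *Fix a rational program with $p$ nodes and depth $D$. Let $K\ge2$, $0<\delta\le1/2$ and $H=2^DK/\delta$. There is a product program with $O(p)$ registers and $O(\log H)$ rounds with the following property. For $u\le(nH)^{-C}$, every $u$-execution on a $K$-conditioned input stays bounded by $(nH)^{O(1)}$ and returns the output with error at most $\delta$.*

*The program is realized by a transformer with $n+1$ tokens, embedding dimension $O(pn)$, $O(p)$ heads and $O(D+\log(K/\delta))$ layers. This transformer consists of one preprocessing block and one looped block, both of constant depth.*

We need two lemmas. The first makes the construction of [9, 12] quantitative.

**Lemma 2.2.** *Consider a product program with $p$ registers and constants bounded by $\Theta\ge2$. There is a transformer with one layer per round that performs a $u$-execution on every input for which all $u$-executions have entries bounded by $\Theta$. It has $n+1$ tokens, $2p$ heads, embedding dimension $d=2pn+n+1$, FFN width $2d$, and weights bounded by $(n\Theta/u)^{O(1)}$.*

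*Proof.* Number the tokens $0,\dots,n$. The input consists of the blocks $[\,0\ \ X_a\,]$, then $p$ zero blocks for scratch, then the identity of order $n+1$ as positional encoding.

To compute $X_aX_b^\top X_c$, put $Z=X_b^\top X_c$ and fix parameters $\sigma,\Xi>0$. The key of a token is its column of $X_b$, followed by the indicator of token $0$. Its query is $\sigma$ times its column of $X_c$, followed by $\log\Xi$. Its value is $\Xi/\sigma$ times its column of $X_a$, placed in a scratch block. All three are linear in the token, because the positional coordinates sum to one. At a token $j\ge1$ this head writes
$$
\frac1\sigma\cdot\frac{\sum_{k=1}^n e^{\sigma Z_{kj}}\,(X_a)_{\cdot k}}{1+\Xi^{-1}\sum_{k=1}^ne^{\sigma Z_{kj}}}.
$$
A second head omits $X_c$ from the query and negates the value. The two heads cancel exactly at token $0$. If $\sigma n\Theta^2\le1$, their sum at the other tokens equals $X_aZ$ up to an entrywise error
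$$O\big(\sigma n^3\Theta^5+n^2\Theta/(\sigma\Xi)\big).$$
Choosing $1/\sigma$ and then $\Xi$ as fixed powers of $n\Theta/u$ makes the error in norm at most $u$.

The FFN has zero biases and the hidden units $\mathrm{ReLU}(\pm t)$ for each coordinate $t$. It therefore represents exactly every linear combination of coordinates and their positive parts. A constant matrix $E$ is a linear function of the positional encoding. So the FFN can add the new contents of each overwritten register, subtract the old contents, and clear the scratch blocks. The registers of token $0$ remain zero. ∎

The second lemma concerns nested Schur complements. For a positive definite matrix $M$ with a $2\times2$ block partition, define
$$
\mathrm{Sc}(M)=M^{11}-M^{12}(M^{22})^{-1}M^{21},\qquad
\mathcal G(M,Y)=\begin{bmatrix}I\\Y\end{bmatrix}^*M\begin{bmatrix}I\\Y\end{bmatrix}.
$$
With $Y_M=-(M^{22})^{-1}M^{21}$, completing the square gives
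$$
\mathcal G(M,Y)=\mathrm{Sc}(M)+(Y-Y_M)^*M^{22}(Y-Y_M).\tag{2.1}
$$
Thus $\mathrm{Sc}$ minimizes a quadratic form over its second block of variables. In particular it is monotone and positively homogeneous. The second block may be empty, in which case $\mathrm{Sc}(M)=\mathcal G(M,Y)=M$.

A *Schur network* is a directed acyclic graph with a Hermitian matrix $Q_g$ at each source and a fixed matrix $C_e$ on each edge. For a family $S=(S_a)$ of Hermitian matrices and a node $g$ that is not a source, put
$$M_g(S)=\sum_{e:a\to g}C_e^*S_aC_e,\qquad\text{where we require}\quad \sum_{e:a\to g}C_e^*C_e\preceq I.$$
The *values* of the network are $S_g^\star=Q_g$ at the sources and $S_g^\star=\mathrm{Sc}(M_g(S^\star))$ elsewhere.

We approximate all values at once. The state consists of a Hermitian matrix $S_g$ at every node and, at nodes that are not sources, a matrix $Y_g$ and a Hermitian matrix $Z_g$. Write
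$$M_g=M_g(S),\qquad G_g=\mathcal G(M_g,Y_g),$$
with $G_g=Q_g$ at a source. Initially $S_g=I$, $Y_g=0$ and $Z_g=(M_g^{22})^{-1}$. This last matrix is a constant, independent of the $Q_g$. A *sweep* performs three steps, each at all nodes simultaneously.

1. Set $S_g'=\tfrac12(S_g+G_g)$, and write $M_g'=M_g(S')$.
2. Obtain $Z_g'$ from $Z_g$ by applying $Z\mapsto2Z-ZM_g'^{22}Z$ twice.
3. Set $Y_g'=Y_g-Z_g'\,(M_g'^{22}Y_g+M_g'^{21})$.

Because of the averaging in step 1, no pivot block shrinks by more than a factor of two in a sweep, however deep its node lies. Hence $Z_g$ remains a good approximate inverse throughout.

**Lemma 2.3.** *Suppose that the network has depth $D$, that $\eta I\preceq Q_g\preceq I$ at the sources, and that $M_g(S^\star)\succeq\eta I$ elsewhere, where $\eta>0$. Let $T=\lceil\log_{4/3}(10\cdot4^D/\eta)\rceil$. After $T$ sweeps,*
$$\mathcal G(M_g(S^\star),Y_g)\preceq2S_g^\star$$
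*at every node that is not a source. This remains true if, after each sweep, every state matrix is perturbed by at most $u_1=c\,2^{-T}\eta^2$ in norm, with $S_g$ and $Z_g$ kept Hermitian. All state matrices have norm $O(1/\eta)$ throughout.*

*Proof.* By induction on the depth, $\eta I\preceq S_g^\star\preceq I$. Let $d(g)$ be the length of the longest path ending at $g$, and put
$$e_g=\eta^{-1}4^{d(g)}(3/4)^t.$$
For $\rho\ge1$, call a state *$(t,\rho)$-good* if at all nodes

- (a) $\rho^{-1}S_g^\star\preceq S_g\preceq\rho I$ and $G_g\preceq\rho S_g$;
- (b) $G_g\preceq\rho(1+e_g)S_g^\star$ and $S_g\preceq\rho(1+2e_g)S_g^\star$;
- (c) the eigenvalues of $Z_gM_g^{22}$, where defined, lie in $[1/2,3/2]$.

The initial state is $(0,1)$-good. We claim that an exact sweep takes a $(t,\rho)$-good state with $\rho\le7/6$ to a $(t+1,\rho^2)$-good state.

*Step 1.* By (a), $\tfrac12S_g\preceq S_g'\preceq\rho S_g\preceq\rho^2I$. Therefore
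$$\tfrac12M_g\preceq M_g'\preceq\rho M_g.\tag{2.2}$$
We have $G_g\succeq\mathrm{Sc}(M_g)\succeq\rho^{-1}S_g^\star$, and $G_g=S_g^\star$ at a source. So $S_g'\succeq\rho^{-1}S_g^\star$. From (a) and (b) we also get
$$G_g\preceq\rho S_g',\qquad S_g'\preceq\rho\big(1+\tfrac32e_g\big)S_g^\star.\tag{2.3}$$
The last inequality is the second half of (b) at time $t+1$. At a source $G_g'=G_g=S_g^\star$, so the claim is proved there.

*Step 2.* By (c), $Z_g$ is positive definite. By (2.2), the eigenvalues of $Z_gM_g'^{22}$ lie in $[1/4,7/4]$. Each Newton–Schulz step squares $I-ZM_g'^{22}$. Since $(3/4)^4<1/3$, the eigenvalues of $Z_g'M_g'^{22}$ lie in $[2/3,1]$.

*Step 3.* We have
$$Y_g'-Y_{M_g'}=(I-Z_g'M_g'^{22})(Y_g-Y_{M_g'}).$$
The first factor on the right is self-adjoint in the inner product defined by $M_g'^{22}$, and has norm at most $1/3$ there. By (2.1), the excess of $\mathcal G(M_g',\cdot)$ over $\mathrm{Sc}(M_g')$ shrinks by a factor of at least nine. In particular,
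$$G_g'\preceq\tfrac14\mathcal G(M_g',Y_g)+\tfrac34\mathrm{Sc}(M_g')\preceq\mathcal G(M_g',Y_g)\preceq\rho G_g,\tag{2.4}$$
where the last inequality is (2.2). With (2.3) this gives $G_g'\preceq\rho^2S_g'$, which completes (a).

Every predecessor $a$ of $g$ has $e_a\le e_g/4$. So (2.3) gives $\mathrm{Sc}(M_g')\preceq\rho(1+\tfrac38e_g)S_g^\star$. Inserting this and (b) into (2.4), we obtain
$$G_g'\preceq\rho^2\big(1+\tfrac14e_g+\tfrac9{32}e_g\big)S_g^\star\preceq\rho^2\big(1+\tfrac34e_g\big)S_g^\star.$$
This proves the claim.

*Perturbations.* Since $\rho^2\le2$, the state after the exact sweep satisfies
$$\tfrac\eta2I\preceq S_g',M_g'\preceq2I,\qquad \tfrac\eta2(I+Y_g'^*Y_g')\preceq G_g'\preceq4I,\qquad \tfrac13I\preceq Z_g'\preceq\tfrac2\eta I.$$
These give the stated norm bounds. Perturbations of norm $u_1$ change $M_g'$ by at most $u_1$, and $G_g'$ by $O(u_1/\eta)$. Hence $S_g',M_g',G_g',Z_g'$ each change by a factor $1\pm O(u_1/\eta^2)$ in the semidefinite order. Condition (c) survives, because $[2/3,1]$ lies in the interior of $[1/2,3/2]$.

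The state after $t$ perturbed sweeps is therefore $(t,\rho_t)$-good, where
$$\rho_0=1,\qquad \log\rho_{t+1}=2\log\rho_t+Cu_1/\eta^2.$$
For small $c$ this keeps $\rho_t\le7/6$ for all $t\le T$. At time $T$ we have $e_g\le1/10$, and so
$$\mathcal G(M_g(S^\star),Y_g)\preceq\rho_TG_g\preceq\tfrac{11}{10}\rho_T^2S_g^\star\preceq2S_g^\star.\qquad∎$$

*Proof of Theorem 2.1.* We represent $X_g$ by a quadratic form $\phi_g(x,y)$ on $\mathbb C^n\times\mathbb C^n$ that penalizes violations of $y=X_gx$. Put $\eta_0=\delta^2/(16\cdot12^DK^8)$ and define
$$
\phi_g(x,y)=
\begin{cases}
\dfrac{\|y-X_gx\|^2}{4K^2}+\eta_0(\|x\|^2+\|y\|^2)&\text{at a source},\\[2mm]
\tfrac13\min_w\,[\phi_a(x,w)+\phi_b(x,y-w)]&\text{if }X_g=X_a+X_b,\\[1mm]
\tfrac13\min_w\,[\phi_b(x,w)+\phi_a(w,y)]&\text{if }X_g=X_aX_b,\\[1mm]
\tfrac13\phi_a(y,x)&\text{if }X_g=X_a^{-1}.
\end{cases}
$$
Let $\phi$ and $X$ belong to the output node, and add a last node carrying $\min_y\phi(x,y)$.

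The source forms lie between $\eta_0I$ and $I$. If $\phi_a=\phi_b=I$, then each of the other three forms, before minimization, lies between $I/9$ and $I$. So this is a Schur network of depth at most $D+1$, and it satisfies the hypotheses of Lemma 2.3 with $\eta=9^{-D}\eta_0$. After $O(\log H)$ sweeps, the matrix $Y$ at the last node satisfies
$$\phi(x,Yx)\le2\min_y\phi(x,y)\le2\phi(x,Xx)\quad\text{for all }x.\tag{2.5}$$

To use (2.5), unfold the graph into a tree. This is done only in the analysis. The leaves correspond to the at most $2^D$ paths $\pi$ from a source $s(\pi)$ to the output, and
$$\phi(x,y)=\min\sum_\pi3^{-|\pi|}\phi_{s(\pi)}(x_\pi,y_\pi).$$
Here the minimum is over all variables $w$ in the tree, and $(x_\pi,y_\pi)$ are the arguments passed to the leaf. The three types of node obey the identities
$$
\begin{aligned}
y-(X_a+X_b)x&=(w-X_ax)+(y-w-X_bx),\\
y-X_aX_bx&=(y-X_aw)+X_a(w-X_bx),\\
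y-X_a^{-1}x&=-X_a^{-1}(x-X_ay).
\end{aligned}
$$
Hence $y-Xx=\sum_\pi L_\pi(y_\pi-X_{s(\pi)}x_\pi)$ for every choice of the variables. By the Cauchy–Schwarz inequality,
$$\|y-Xx\|^2\le4\cdot6^DK^4\,\phi(x,y).\tag{2.6}$$

If $y=Xx$, choose the variables from the root down. At a node with first argument $x'$, take $w=X_ax'$ for a sum and $w=X_bx'$ for a product. Then $x_\pi=R_\pi x$ and $y_\pi=X_{s(\pi)}x_\pi$ at every leaf, so
$$\phi(x,Xx)\le2^{D+1}K^4\eta_0\|x\|^2.\tag{2.7}$$
Combining (2.5)–(2.7) gives $\|Y-X\|^2\le16\cdot12^DK^8\eta_0=\delta^2$.

The source forms and the initial state take $O(1)$ rounds on $O(p)$ registers, and so does each sweep. We take $S_g$ and $Z_g$ to be the Hermitian parts of their registers. All data are bounded by $H^{O(1)}$. A $u$-execution of a sweep, including the error in the source forms, is therefore an exact sweep followed by a perturbation of norm $(nH)^{O(1)}u$. This is at most $u_1$ when $C$ is large. Lemma 2.2 supplies the transformer. ∎

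We apply the theorem to the following iteration. For $|\zeta|=1$, let $F_\zeta(z)=\frac\zeta2(z+1/z)$, a map of the Riemann sphere. Given $\zeta_0,\dots,\zeta_{m-1}$ of modulus one, consider
$$X_{l+1}=\big(\tfrac{\zeta_l}2I\big)(X_l+X_l^{-1}),\qquad z_{l+1}=F_{\zeta_l}(z_l),\qquad0\le l<m.\tag{2.8}$$
The matrix recursion is a rational program with $O(m)$ nodes and depth $3m$. Its path factors are products of up to $m$ inverses, but their bounds telescope.

**Lemma 2.4.** *Each path factor of (2.8) equals $f(X_0)$ for a rational function $f$. If $|z_m|\le2$, then $z_0,\dots,z_{m-1}$ are finite and nonzero, and $|f(z_0)|\le4\cdot3^m$.*

*Proof.* Each $F_\zeta$ sends $0$ and $\infty$ to $\infty$, so an orbit with finite $z_m$ avoids both points before time $m$.

Up to a scalar of modulus at most two, a path factor is $\prod_{k\in\mathcal S}X_k^{-1}$ or $X_l\prod_{k\in\mathcal S}X_k^{-1}$, for some $l$ and some $\mathcal S\subseteq\{l,\dots,m-1\}$. The second form comes from paths that start at a constant source.

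Write $\langle z\rangle=\max(1,|z|)$, and let $t=\langle z_k\rangle\langle1/z_k\rangle=\max(|z_k|,1/|z_k|)$. Then
$$\langle z_{k+1}\rangle\ge\max\big(1,(t-1/t)/2\big)\ge t/3.$$
Multiplying over $k\ge l$ gives $\langle z_l\rangle\prod_{k=l}^{m-1}\langle1/z_k\rangle\le3^m\langle z_m\rangle$, which proves the bound. ∎

The choice $\zeta_l=1$ is Newton's sign iteration [17], which squares the Cayley transform $(z-1)/(z+1)$. Define
$$\mathcal B_\theta=\Big\{z:\ e^{-\theta}\le\Big|\frac{z-1}{z+1}\Big|\le e^{\theta}\Big\},$$
a band on the sphere that contains the imaginary axis and $\infty$. Writing $F^k$ for the $k$th iterate, we have
$$|F_1^k(z)-\mathrm{sign}\,\mathrm{Re}\,z|\le4e^{-2^k\theta}\qquad\text{if }z\notin\mathcal B_\theta\text{ and }2^k\theta\ge1.\tag{2.9}$$

**Corollary 2.5.** *Let $K\ge2$ and $0<\delta\le1/2$. There is a transformer with $O(\log(K/\delta))$ layers and input size $O(n^2\log(K/\delta))$ that computes $\mathrm{sign}(A)$ with error at most $\delta$ whenever $\|A\|\le1$ and $\|(zI-A)^{-1}\|\le K$ on the imaginary axis.*

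*Proof.* The two rectangles $1/(2K)\le|\mathrm{Re}\,z|\le2$, $|\mathrm{Im}\,z|\le2$ enclose the spectrum, and the resolvent has norm at most $2K$ on their boundaries. They avoid $\mathcal B_{c/K}$. Take $X_0=A$, all $\zeta_l=1$, and $m=\lceil C\log(K/\delta)\rceil$.

By (2.9) and Cauchy's formula, $\|X_m-\mathrm{sign}(A)\|\le\delta/2$. By Lemma 2.4 and Cauchy's formula, the input is $O(3^mK)$-conditioned. Apply Theorem 2.1 with accuracy $\delta/2$. ∎

## 3. Learning the Nonsymmetric Eigendecomposition

The sign function splits the spectrum along a line, and a random line rarely separates two close eigenvalues. We therefore first run (2.8) with $\zeta_l=-i$. This iteration is chaotic on the whole sphere. It scatters the eigenvalues and preserves the eigenvectors. We then switch to $\zeta_l=1$ and obtain the spectral projector of a random set of eigenvalues. A logarithmic number of such projectors, computed side by side, isolates every eigenvector.

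**Theorem 3.1.** *Let $n\ge2$, $0<\varepsilon\le1/2$ and $N=n/\varepsilon$. There is a transformer with*

- *$O(\log N)$ layers and $n+1$ tokens,*
- *$O(\log n\log N)$ heads,*
- *embedding dimension and FFN width $O(n\log n\log N)$,*
- *weights bounded by $N^{O(1)}$,*

*with the following property. Its input consists of a matrix $A\in\mathbb C^{n\times n}$ and random data independent of $A$. For every $A$ with $\|A\|\le1$, with probability at least $1-16/n$, it returns matrices $\hat V,\hat W$ and the entries of a diagonal matrix $\hat\Lambda$ such that*
$$\|A-\hat V\hat\Lambda\hat V^{-1}\|\le\varepsilon,\qquad\|\hat W-\hat V^{-1}\|\le\varepsilon,\qquad\kappa(\hat V)\le N^{O(1)}.$$

We use the following published result. Here $\kappa_V(B)$ is the infimum of $\kappa(V)$ over the eigenvector matrices $V$ of $B$.

**Lemma 3.2** ([3, Theorem 1.4]). *Let $\|A\|\le1$ and $0<\gamma<1/2$. Let $E$ have independent centered complex Gaussian entries of variance $1/n$, and put $B=A+\gamma E$. With probability at least $1-12/n$, we have $\|E\|\le4$ and $\kappa_V(B)\le n^2/\gamma$, and the eigenvalues of $B$ are at least $\gamma^4/n^5$ apart.*

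The next lemma quantifies the scattering.

**Lemma 3.3.** *Let $0<\Delta\le1/2$ and $J=\lceil C\log(1/\Delta)\rceil$. Let $\alpha,\beta$ be independent and uniform on the complex discs $|\alpha-3|\le1$ and $|\beta|\le1/4$. Put $h(\lambda)=F_{-i}^J(\alpha+\beta\lambda)$. For $|\lambda|,|\mu|\le2$:*

1. *If $|\lambda-\mu|\ge\Delta$, then $\Pr[\mathrm{Re}\,h(\lambda)>0>\mathrm{Re}\,h(\mu)]\ge c$.*
2. *For every $\theta>0$, $\Pr[h(\lambda)\in\mathcal B_\theta]\le C\theta^{1/3}$.*

*Proof.* Let $\wp$ be the Weierstrass function with $\wp'^2=4\wp^3+4\wp$, and let $\Gamma$ be its period lattice. The lattice $i\Gamma$ has the same invariants, so $i\Gamma=\Gamma$. It follows that $\wp(iv)=-\wp(v)$ and $\wp'(iv)=i\wp'(v)$. The addition theorem then gives the Lattès identity
$$\wp((1+i)v)=\frac14\left(\frac{(1-i)\wp'(v)}{2\wp(v)}\right)^2=F_{-i}(\wp(v)).$$

Let $\nu$ be the image under $\wp$ of the uniform distribution on $\mathbb C/\Gamma$. Its planar density is proportional to $1/|w^3+w|$, so the left and right half-planes each have mass $1/2$. With respect to spherical area, its density is at most $C$ divided by the distance to $\{0,i,-i,\infty\}$. This density belongs to $L^{3/2}$. The band $\mathcal B_\theta$ has spherical area $O(\theta)$, so Hölder's inequality gives
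$$\nu(\mathcal B_\theta)\le C\theta^{1/3}.\tag{3.1}$$

Let $\Omega=\{z:|z-3|\le3/2\}$. We claim that if $z$ is uniform on a disc in $\Omega$ of radius $a\ge\Delta/4$, then
$$c\,\nu\le\mathrm{law}\big(F_{-i}^J(z)\big)\le C\nu.\tag{3.2}$$

The open right half-plane is simply connected and contains no branch value of $\wp$. So it carries an injective holomorphic function $\psi$ with $\wp(\psi(z))=z$. On $\Omega$, the derivative $|\psi'|$ is bounded above and below by positive constants. We have $F_{-i}^J(z)=\wp(v)$, where $v=(1+i)^J\psi(z)$.

The density of $v$ is comparable to $1/(2^Ja^2)$ on its range. By Koebe's quarter theorem and the bounds on $\psi'$, this range contains a disc and is contained in a disc, both of radius comparable to $2^{J/2}a$. The choice of $J$ makes these radii exceed a large constant. Hence every coset of $\Gamma$ meets the range in a number of points comparable to $2^Ja^2$. The density of $v$ modulo $\Gamma$ is therefore bounded above and below by positive constants, which proves (3.2).

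Now put $z=\alpha+\beta\lambda$. Given $\beta$, this point is uniform on a unit disc in $\Omega$. So (3.1) and (3.2) prove part 2.

For part 1, the pair $(z,\beta)$ has constant density on
$$\{|z-3|\le1/2\}\times\{|\beta|\le1/4\},$$
and this set has probability $1/4$. Condition on it. Then $z$ is uniform on a disc of radius $1/2$. Given $z$, the point $\alpha+\beta\mu=z+\beta(\mu-\lambda)$ is uniform on a disc in $\Omega$ of radius $|\mu-\lambda|/4\ge\Delta/4$. Two applications of (3.2) show that the probability in part 1 is at least $\frac14(c/2)^2$. ∎

*Proof of Theorem 3.1.* We construct a product program with $O(\log n\log N)$ registers and $O(\log N)$ rounds. Outside an event of probability $16/n$, all its $u$-executions will be correct and bounded by $N^{O(1)}$. Lemma 2.2 then gives the theorem.

We use an internal accuracy $\delta=N^{-C_1}$ and a noise level $u=N^{-C_2}\le\delta$. The exponents hidden in $N^{O(1)}$ in Steps 3 and 4 do not depend on $C_1$ or $C_2$. We choose $C_1$ large enough for those steps, and then choose $C_2$.

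*Step 1: regularization.* Apply Lemma 3.2 with $\gamma=\varepsilon/8$, and put $\Delta=\gamma^4/n^5$. Outside an event of probability $12/n$, we have $\|A-B\|\le\varepsilon/2$ and $\|B\|\le2$, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $B$ are $\Delta$-separated. Fix such a $B$.

Let $V$ have unit eigenvectors $v_1,\dots,v_n$ as its columns, so that $1\le\|V\|\le\sqrt n$. The norm of row $j$ of $V^{-1}$ equals the norm of the $j$th spectral projector, which lies between $1$ and $\kappa_V(B)$. Therefore
$$\|V^{-1}\|\le\kappa(V)\le\kappa:=8n^3/\varepsilon.$$

*Step 2: random spectral projectors.* Draw $r=\lceil C\log n\rceil$ independent pairs $(\alpha_s,\beta_s)$ as in Lemma 3.3, and let $h_1,\dots,h_r$ be the corresponding maps. Let $\theta=n^{-C'}$ with $C'$ large. By that lemma and union bounds, each of the following fails with probability at most $1/n$.

- For all $j\ne k$ there is an $s$ such that $\mathrm{Re}\,h_s(\lambda_j)$ and $\mathrm{Re}\,h_s(\lambda_k)$ have opposite signs.
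- No point $h_s(\lambda_j)$ lies in $\mathcal B_\theta$.

Assume both. Let $P_s$ be the spectral projector of $B$ for the eigenvalues with $\mathrm{Re}\,h_s(\lambda_j)>0$.

For each $s$, consider (2.8) with $X_0=\alpha_sI+\beta_sB$, so that $\|X_0\|\le5$. Take $J$ steps with $\zeta_l=-i$, followed by $J'$ steps with $\zeta_l=1$. By (2.9), some $J'=O(\log N)$ brings the orbit of every eigenvalue within $\delta/\kappa$ of $\mathrm{sign}\,\mathrm{Re}\,h_s(\lambda_j)$. Put $m=J+J'$.

By Lemma 2.4 all inverses exist, and
$$\|X_m-(2P_s-I)\|\le\delta.$$
Every path factor is diagonalized by $V$. So the same lemma shows that the input is $K$-conditioned with $K=5\cdot3^m\kappa=N^{O(1)}$.

Apply Theorem 2.1 with accuracy $\delta/2$ to all $r$ programs in parallel. In $O(\log N)$ rounds on $O(rm)$ registers, we obtain matrices $\hat P_s$ with $\|\hat P_s-P_s\|\le\delta$.

*Step 3: eigenvectors.* Draw a standard complex Gaussian vector $b$ and write $b=\sum_j\xi_jv_j$. Each $\xi_j$ is complex Gaussian with variance at least one, so $\Pr[|\xi_j|<1/n]\le n^{-2}$. Also $\Pr[\|b\|>n]\le1/n$ by Markov's inequality. Outside an event of probability $2/n$, every nonempty $\mathcal I\subseteq\{1,\dots,n\}$ therefore satisfies
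$$\tau:=\frac1{n\kappa}\le\|b_{\mathcal I}\|\le n\kappa,\qquad\text{where } b_{\mathcal I}=\sum_{j\in\mathcal I}\xi_jv_j.\tag{3.3}$$

We first describe the exact computation. Start from the $n\times n$ matrix $U_0=[\,b\ 0\ \cdots\ 0\,]$ and set
$$T_s=[\,P_sU_{s-1}\ \ (I-P_s)U_{s-1}\,],\qquad U_s=T_s\Pi_s,\qquad s=1,\dots,r.$$
Here the $2n\times n$ zero-one matrix $\Pi_s$ lists the nonzero columns of $T_s$ in order and pads with zeros.

By induction, the nonzero columns of $T_s$ are the vectors $b_{\mathcal I}$, where $\mathcal I$ runs through the partition of $\{1,\dots,n\}$ generated by $P_1,\dots,P_s$. There are at most $n$ of them, so $\Pi_s$ is well defined. For $s=r$ the parts are singletons. Thus the columns of $U_r$ are the vectors $\xi_jv_j$ in some order.

Next we show that $\Pi_s$ can be found in $O(1)$ rounds from any matrix $\hat T_s$ whose columns are within $\tau/10$ of those of $T_s$. Form $2\tau^{-2}\,\mathrm{Re}(\hat T_s^*\hat T_s)$. Subtract $1/2$ on the diagonal, and a sufficiently large constant $N^{O(1)}$ off the diagonal. Then apply $t\mapsto\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$ to every entry. By (3.3), the result is exactly $\mathrm{diag}(f_1,\dots,f_{2n})$, where $f_j\in\{0,1\}$ records whether column $j$ of $T_s$ is nonzero. Finally,
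$$(\Pi_s)_{jk}=\mathrm{ReLU}\big(f_j-|f_1+\dots+f_j-k|\big).$$
The arrays with entries $f_j$ and $f_1+\dots+f_j$ are products of $\mathrm{diag}(f)$ with constant zero-one matrices. So a $u$-execution of these rounds returns $\Pi_s$ with error $N^{O(1)}u$, and the error in $\hat T_s$ does not propagate into it.

Let $\hat U_s$ be the computed matrix, and let $\epsilon_s$ be the largest column norm of $V^{-1}(\hat U_s-U_s)$. The matrices $V^{-1}P_sV$ and $I-V^{-1}P_sV$ are diagonal projections, and $\Pi_s$ only selects columns. Hence
$$\epsilon_0\le N^{O(1)}\delta,\qquad \epsilon_s\le\epsilon_{s-1}+N^{O(1)}\delta,$$
as long as the columns of $\hat T_s$ are within $\tau/10$ of those of $T_s$. Their distance is at most $\sqrt n\,(\epsilon_{s-1}+N^{O(1)}\delta)$. For large $C_1$, induction shows that the condition holds for all $s\le r$. Thus $\hat V:=\hat U_r$ satisfies
$$\|\hat V-U_r\|\le N^{O(1)}\delta.\tag{3.4}$$
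This step takes $O(r)$ rounds.

*Step 4: the inverse and the eigenvalues.* We have $\|U_r\|,\|U_r^{-1}\|\le n^2\kappa$. By (3.4), $\|\hat V\|,\|\hat V^{-1}\|\le\sigma:=2n^2\kappa$. Start from $W=\hat V^*/\sigma^2$, for which $\|I-W\hat V\|\le1-\sigma^{-4}$, and iterate $W\mapsto2W-W\hat VW$. Each step squares the residual $I-W\hat V$ and adds an error $N^{O(1)}u$. For large $C_2$, after $O(\log N)$ steps we obtain $\hat W$ with $\|\hat W-\hat V^{-1}\|\le\delta$.

Let $\hat\Lambda$ be the diagonal part of the computed product $\hat WB\hat V$. The matrix $U_r^{-1}BU_r$ is diagonal, so (3.4) gives $\|\hat\Lambda-U_r^{-1}BU_r\|\le N^{O(1)}\delta$. Consequently
$$\|B-\hat V\hat\Lambda\hat V^{-1}\|\le N^{O(1)}\delta\le\varepsilon/2.$$
Together with $\|A-B\|\le\varepsilon/2$ and $\kappa(\hat V)\le\sigma^2$, this proves the three bounds. The failure probabilities sum to $12/n+2/n+2/n=16/n$. ∎

The same product program is a numerical algorithm in its own right. Let $\omega$ be the exponent of matrix multiplication.

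**Corollary 3.4.** *Fix $\omega'>\omega$. Given the random data to working precision, the guarantees of Theorem 3.1 can be met in floating-point arithmetic with*
$$O(\log N)\text{ bits},\qquad O(n^{\omega'}\log n\log^2N)\text{ operations},\qquad O(\log n\log N)\text{ parallel arithmetic steps}.$$
*The only operations are addition, subtraction, multiplication and $\max(0,\cdot)$. The implied constants depend on $\omega'$.*

*Proof.* By [8], there is a recursive bilinear algorithm that multiplies $n\times n$ matrices $X,Y$ in $O(n^{\omega'})$ operations, with error at most $n^{O(1)}\|X\|\|Y\|$ times the unit roundoff. Its recursion has $O(\log n)$ levels, and hence it has parallel depth $O(\log n)$.

All quantities in the program of Theorem 3.1 are bounded by $N^{O(1)}$. With unit roundoff $N^{-C}$ and $C$ large, a floating-point run is therefore a $u$-execution. The program has $O(\log N)$ rounds, each consisting of $O(\log n\log N)$ independent instructions. ∎

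## 4. Concluding Remarks

Representing matrices by quadratic forms lets all inversions of a well-conditioned matrix program converge in one loop. Applied to a rotated Newton iteration, this diagonalizes an arbitrary matrix in $O(\log(n/\varepsilon))$ transformer layers. The weights are explicit, and the feedforward networks perform only linear maps and thresholds.

Several questions remain open. The input size exceeds the $O(n^2)$ of NLAFormer by two logarithmic factors, and we do not know whether they can be removed at the same depth. We prove no lower bound on the number of layers. The constants are not optimized, and we have not tested the algorithm numerically. Whether training finds a comparable solver is a separate question.

## References

[1] N. Amsel et al., *Linear systems and eigenvalue problems: open questions from a Simons workshop*, arXiv:2602.05394, 2026.

[2] W. N. Anderson and G. E. Trapp, *Shorted operators II*, SIAM J. Appl. Math., 28 (1975).

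[3] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023); arXiv:1912.08805.

[4] M. Ben-Or and L. Eldar, *A quasi-random approach to matrix spectral analysis*, ITCS, 2018; arXiv:1505.08126.

[5] D. G. Cantor and H. Zassenhaus, *A new algorithm for factoring polynomials over finite fields*, Math. Comp., 36 (1981).

[6] F. Charton, *Linear algebra with transformers*, Trans. Mach. Learn. Res., 2022.

[7] M. J. Colbrook, *Schur decomposition with logarithmic precision in cubic time up to logarithmic factors*, arXiv:2611.29923, 2026.

[8] J. Demmel, I. Dumitriu, O. Holtz and R. Kleinberg, *Fast matrix multiplication is stable*, Numer. Math., 106 (2007).

[9] A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee and D. Papailiopoulos, *Looped transformers as programmable computers*, ICML, 2023.

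[10] P. Hrubeš and A. Wigderson, *Non-commutative arithmetic circuits with division*, Theory Comput., 11 (2015).

[11] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. A. Spielman, *Sparsified Cholesky and multigrid solvers for connection Laplacians*, STOC, 2016.

[12] Z. Ma, Y. Gao and M. K. Ng, *NLAFormer: transformers learn numerical linear algebra operations*, arXiv:2508.19557, 2025.

[13] J. Milnor, *On Lattès maps*, in Dynamics on the Riemann Sphere, European Mathematical Society, 2006.

[14] V. Y. Pan, M. Kunin, R. E. Rosholt and H. Kodal, *Homotopic residual correction processes*, Math. Comp., 75 (2006).

[15] V. Y. Pan and J. H. Reif, *Efficient parallel solution of linear systems*, STOC, 1985.

[16] J. H. Reif, *Efficient parallel factorization and solution of structured and unstructured linear systems*, J. Comput. System Sci., 71 (2005).

[17] J. D. Roberts, *Linear model reduction and solution of the algebraic Riccati equation by use of the sign function*, Internat. J. Control, 32 (1980).

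[18] R. Shah, *Fast Hermitian diagonalization with nearly optimal precision*, arXiv:2408.09880, 2024.

[19] A. Vaswani et al., *Attention is all you need*, NeurIPS, 2017.

[20] L. Wu, C. Zhang and Y. Cao, *Looped transformers with layer normalization provably learn the power method*, arXiv:2606.00605, 2026.
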